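# TWO-STAGE BANDITS AND COIN TOSSING

Claude

*Autonomous unpublished manuscript*

Clayton and Witmer (1988) showed that, under regular discounting, the known arm of a two-stage bandit is not needed in the first stage. We give a short, self-contained proof. An arbitrary strategy is turned into a stopping rule by replacing each pull that does not explore with the toss of a coin, and one inequality between products shows that nothing is lost. The argument needs no induction on the horizon and no truncation. It also extends the theorem to some discount sequences that are not regular.

*AMS subject classification.* Primary 62C10; secondary 62L15.

*Key words and phrases.* Two-stage bandit, regular discounting, randomized stopping.

## 1. Introduction

An experimenter makes a sequence of pulls on two arms, each pull yielding 0 or 1. The outcomes $X_1,X_2,\ldots$ of arm 1 are independent, with known success probability $\theta_1$. The success probability $\theta_2$ of arm 2 has prior $\pi$, and the outcomes $Y_1,Y_2,\ldots$ of that arm are independent given $\theta_2$. The $X_i$ are independent of $(\theta_2,Y_1,Y_2,\ldots)$.

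The experiment has two stages. In the first, the experimenter may move freely between the arms, and a success earns $\beta\in[0,1]$. After $K$ pulls, with $K$ chosen sequentially, the experimenter commits to one arm for good, and each later success earns 1. Strategies may be randomized, and $K$ may be $0$ or $\infty$.

For $\beta=1$ this is the one-armed bandit of Berry and Fristedt (1979), who showed that regular discounting reduces it to a stopping problem. [See also Berry and Fristedt (1985), and Fryer and Harms (2017) for a later use of their interchange argument.] The main theorem of Clayton and Witmer (1988) extends this reduction to every $\beta$. Their proof, the only earlier one we know of, is an induction on the horizon. It identifies the possible forms of an optimal strategy and moves its arm 2 pulls one step earlier. The change is evaluated by two summations by parts and a monotonicity property obtained from Jensen's inequality. A lemma of Berry and Fristedt supplies the existence of an optimal strategy and, after modification, the passage to an unbounded horizon.

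In Section 2 we prove the whole theorem, existence included, by comparing an arbitrary strategy directly with a stopping rule. Section 3 gives two refinements, which that proof does not use. Section 4 credits the ideas on which it draws.

## 2. Regular discounting

Let $A=(\alpha_1,\alpha_2,\ldots)$ be nonnegative and summable, and put $\gamma_n=\sum_{i\ge n}\alpha_i$. Clayton and Witmer take $\alpha_n=P(N\ge n)$, where the total number of pulls $N$ is independent of the outcomes and has finite mean. If $\tau_n$ is the outcome of pull $n$ under the strategy $\tau$, the utility to be maximized is

$$u(\tau)=E\Big\{\sum_{n\le K}\beta\alpha_n\tau_n+\sum_{n>K}\alpha_n\tau_n\Big\}.$$

Example 2.1 of Clayton and Witmer (1988) shows that, for some $A$, arm 1 must be used in the first stage. The following condition of Berry and Fristedt excludes this.

**DEFINITION 2.1.** The sequence $A$ is *regular* if $\gamma_n\gamma_{n+2}\le\gamma_{n+1}^2$ for every $n\ge1$.

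Put $r_n=\gamma_{n+1}/\gamma_n\in[0,1]$, with $r_n=0$ when $\gamma_n=0$. Then

$$\gamma_n=\gamma_1r_1\cdots r_{n-1},\qquad \alpha_n=(1-r_n)\gamma_n,\tag{2.1}$$

and regularity says that $r_1\ge r_2\ge\cdots$.

**THEOREM 2.1** [Clayton and Witmer (1988), Theorem 2.2]. *Let $A$ be regular. Whatever the values of $\beta\in[0,1]$, $\theta_1$ and $\pi$, some optimal strategy makes no first-stage pull of arm 1.*

**PROOF.** Call a first-stage pull of arm 2 a *trial*. Given any strategy $\tau$, let $S$ be the random set of times at which it makes trials, and let $s(n)$ be the number of trials before time $n$. For $k\ge0$, put

$$m_k=E(\theta_2\mid Y_1,\ldots,Y_k),\qquad G_k=\max\{\theta_1,m_k\}-\beta m_k\in[0,1].$$

*Step 1: a bound on the utility.* Condition on the first-stage outcomes before pull $n$ and on any randomization used by $\tau$. These determine the arm and stage of pull $n$, and they give $\theta_2$ the posterior mean $m=m_{s(n)}$. The expected earnings of the pull are $\beta m$ if it is a trial, and $\beta\theta_1$, $\theta_1$ or $m$ if it is not. So the earnings minus $\beta\theta_2$ have conditional mean $0$ when $n\in S$, and at most $G_{s(n)}$ when $n\notin S$. Summing with weights $\alpha_n$ gives

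$$u(\tau)\le\beta m_0\gamma_1+E\sum_{n\notin S}\alpha_nG_{s(n)}.\tag{2.2}$$

*Step 2: the best stopping rule.* For a stopping time $L\in\{0,1,\ldots,\infty\}$ of the sequence $(Y_i)$, let $\sigma_L$ be the strategy that makes $L$ trials and then commits to an arm of larger posterior mean. For this strategy (2.2) is an equality:

$$u(\sigma_L)=\beta m_0\gamma_1+E(\gamma_{L+1}G_L),$$

where $\gamma_{L+1}G_L=0$ if $L=\infty$.

The last expectation attains a maximum $v$ at some $L^*$. Indeed, a stopping time is specified by labeling each finite 0–1 string "stop" or "continue," and the labelings form a compact product space. The expectation is continuous on this space, because labelings that agree on all strings of length less than $k$ give values within $\gamma_{k+1}$ of each other, and $\gamma_{k+1}\to0$.

The strategy $\sigma_{L^*}$ does not use arm 1 in the first stage. To show that it is optimal, it suffices to bound the expectation in (2.2) by $v$.

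*Step 3: coin tossing.* Take coins, independent of each other and of everything else, the $n$th showing heads with probability $1-r_n$. Let $T\le\infty$ be the first time $n\notin S$ whose coin shows heads, and let $L$ be the number of trials that $\tau$ makes before time $T$.

If the coins, the $X_i$ and the randomization in $\tau$ are held fixed, then $L$ is a stopping time of $(Y_i)$: whether a $(k+1)$st trial precedes $T$ depends only on $Y_1,\ldots,Y_k$. The quantities held fixed are independent of $(Y_i)$, so $E(\gamma_{L+1}G_L)\le v$.

Let $p_n$ be the probability that $T=n$, given everything except the coins. For $n\notin S$,

$$p_n=(1-r_n)\prod_{i<n,\ i\notin S}r_i,\qquad 
\gamma_{s(n)+1}=\gamma_1r_1\cdots r_{s(n)}\ \ge\ \gamma_1\prod_{i<n,\ i\in S}r_i.\tag{2.3}$$

The inequality holds because the last product has $s(n)$ factors and the $r_i$ are nonincreasing. Multiplying the two relations and using (2.1), we obtain $p_n\gamma_{s(n)+1}\ge(1-r_n)\gamma_n=\alpha_n$. Since every $G_k$ is nonnegative,

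$$E\sum_{n\notin S}\alpha_nG_{s(n)}\le E\sum_{n\notin S}p_n\gamma_{s(n)+1}G_{s(n)}\le E(\gamma_{L+1}G_L)\le v.\qquad\square$$

Regularity was used only in (2.3). The smallest case shows why it is the natural condition.

**EXAMPLE 2.1.** Let $\tau$ pull arm 1, then pull arm 2, and then commit. The expectation in (2.2) is $\alpha_1G_0+\gamma_3EG_1$. The first coin gives $L=0$ with probability $1-r_1$ and $L=1$ otherwise, so $E(\gamma_{L+1}G_L)=\alpha_1G_0+r_1\gamma_2EG_1$. The comparison therefore rests on $\gamma_3\le r_1\gamma_2$, that is, on $\gamma_1\gamma_3\le\gamma_2^2$.

## 3. Further properties of optimal strategies

When $\beta<1$, the bound (2.2) is generous to first-stage pulls of arm 1, and the slack can be used in two ways. Let $J$ be the set of times at which $\tau$ makes such pulls.

The first result measures what these pulls cost. For a single pull at time 1, the same margin appears in the calculation of Clayton and Witmer.

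**THEOREM 3.1.** *If $A$ is regular, then every strategy $\tau$ satisfies*

$$u(\tau)\le u(\sigma_{L^*})-(1-\beta)\theta_1E\sum_{n\in J}\alpha_n.$$

*In particular, if $\beta<1$ and $\theta_1>0$, then every optimal strategy has $P(n\in J)=0$ whenever $\alpha_n>0$.*

**PROOF.** For $n\in J$, the conditional mean in Step 1 is $\beta\theta_1-\beta m_{s(n)}\le G_{s(n)}-(1-\beta)\theta_1$. Retain the last term in (2.2), and apply Steps 2 and 3 unchanged. $\square$

The second result weakens regularity. Put $h_n=1-r_n$. The condition below is regularity when $\beta=1$, and it is vacuous when $\beta=0$.

**THEOREM 3.2.** *Suppose that $\beta h_i\le h_k$ whenever $i\le k$. Then, for every $\theta_1$ and $\pi$, the strategy $\sigma_{L^*}$ is optimal.*

**PROOF.** Since $\beta\theta_1-\beta m_k\le\beta G_k$, the argument of Step 1 gives

$$u(\tau)\le\beta m_0\gamma_1+E\Big\{\sum_{n\in J}\beta\alpha_nG_{s(n)}+\gamma_{K+1}G_{s(K+1)}\Big\},\tag{3.1}$$

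where the last term is $0$ if $K=\infty$.

Now let the $n$th coin show heads with probability $\beta h_n$. Let $T$ be the first $n\in J$ whose coin shows heads, or $K+1$ if there is none. Define $L$ and $p_n$ as in Step 3. As before, $E(\gamma_{L+1}G_L)\le v$.

Fix a finite $n\le K+1$. There are $n-1-s(n)$ elements of $J$ below $n$, and the $j$th of them is at most $s(n)+j$. By the hypothesis,

$$\gamma_{s(n)+1}\prod_{i<n,\ i\in J}(1-\beta h_i)\ \ge\ \gamma_{s(n)+1}\prod_{k=s(n)+1}^{n-1}(1-h_k)=\gamma_n.$$

Hence $p_n\gamma_{s(n)+1}$ is at least $\beta h_n\gamma_n=\beta\alpha_n$ for $n\in J$, and at least $\gamma_{K+1}$ for $n=K+1$. The expectation in (3.1) is therefore at most $E(\gamma_{L+1}G_L)\le v$. $\square$

**EXAMPLE 3.1.** Let $A=(1,b,b,0,0,\ldots)$ with $0<b<\frac12$. Here $(h_n)=\big(1/(1+2b),\frac12,1,1,\ldots\big)$, so $A$ is not regular. Nevertheless, if $\beta\le b+\frac12$, Theorem 3.2 shows that arm 1 is not needed in the first stage for any $\theta_1$ and $\pi$. Example 2.2 of Clayton and Witmer (1988) reaches this conclusion when

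$$\beta<\frac{b\,E\max\{\theta_1,m_1\}}{\theta_1+(1-b)m_0}.$$

Because $E\max\{\theta_1,m_1\}\le\theta_1+m_0$, that threshold is at most $b/(1-b)$, which is less than $b+\frac12$.

## 4. Discussion

The closest earlier arguments are those of Berry and Fristedt (1979, 1985) and Clayton and Witmer (1988). From them we take the idea of making the trials earlier and the use of regularity through monotone ratios. They move the trials one step at a time and postpone the displaced pull of arm 1, which leads to the induction and to the comparison of shifted sums. Here the coins remove all such pulls at once. After $\beta\theta_2$ has been subtracted from the earnings, the terms to be compared are nonnegative, so only their coefficients matter, and (2.3) compares these along each sample path.

Randomized stopping is a standard device, as is the fact that it cannot improve on ordinary stopping; see Krylov (1980) and Gyöngy and Šiška (2008). Under geometric discounting, it is also familiar that a delay acts like a chance of stopping. That idea occurs in proofs of the Gittins index theorem, such as that of Varaiya, Walrand and Buyukkoc (1985). In the geometric case the $r_n$ are constant and (2.3) is an equality. What we add is the observation that, with coin probabilities $1-r_n$, regularity turns this equality into exactly the inequality that the two-stage problem requires.

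When $\beta=1$, every strategy for the ordinary one-armed bandit is a two-stage strategy with $K=\infty$. Section 2 thus also proves the sufficiency half of Theorem 2.1 of Berry and Fristedt (1979). Their converse is not part of the theorem of Clayton and Witmer and is not treated here.
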